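# A Sharp Threshold for Pseudocodeword Avoidance in Negative Proximal ADMM Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Decoders for low-density parity-check (LDPC) codes based on the alternating direction method of multipliers (ADMM) use a negative proximal term to discourage pseudocodewords. Any fractional vertex can nevertheless be a strict local minimum. We determine when the ADMM iterates can converge to a pseudocodeword, for the degree-weighted ℓ₂-square term. With a fixed center, every parity-check matrix has an exact spectral threshold for the ratio ρ/μ of the proximal weight to the ADMM parameter. Above it, outside a countable set of ratios, every limit of the primal-dual iteration is a codeword for almost every log-likelihood vector. Below it, a suitably initialized iteration converges to a fractional vertex for an open set of such vectors. For column weight w, the worst threshold tends to $(\sqrt{w-1}-1)^2/4$ as the girth grows, and random (3,6)-regular codes attain this limit. We also compute how the threshold moves when, after every step, part of the center is reset to the average of the last T iterates. That result assumes moderate weights, and its avoidance part covers only runs whose active faces stop changing.**

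***Index Terms*— LDPC, ADMM, negative proximal regularization, pseudocodeword, Ramanujan bound.**

## I. Introduction

LINEAR programming (LP) decoding of LDPC codes was introduced in [1], and the ADMM implementation in [2] made it practical. LP decoding fails when its optimum is fractional. In [3], a concave penalty was added to make fractional points more costly. Chen, Wang, Zhu and Wen [4] replaced this penalty by a negative proximal term whose center moves toward earlier outputs, so that a trapped decoder can be restarted.

A quadratic term cannot remove the fractional local minima, since every vertex is a strict local minimum for an open set of channel outputs. In this paper, we ask whether the term can still prevent the *iterates* from converging to them, and what moving its center contributes.

Earlier analyses leave this open. In [5], limits of a penalized ADMM decoder were shown to be stationary, and [6] studied the convergence of a variant with positive proximal terms. Local convergence of nonconvex ADMM was studied in [7]. These results do not separate integral limits from fractional ones. Avoidance theorems for splitting methods, such as [8], concern strict saddles rather than local minima. The idea that decoder dynamics can turn traps into repellers appears in the difference-map decoders of [9].

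Our contributions are the following.

- We attach a number $s(H)$ to each parity-check matrix and prove that it is the exact threshold for a fixed center, apart from countably many parameter values (Theorem 1). No nondegeneracy is assumed at the limit.
- We bound $s(H)$ by the girth and the largest column weight. The bound is asymptotically attained by some regular codes of large girth, and by random regular codes of odd column weight and sufficiently large row weight (Theorems 2 and 3).
- For a center updated after every step, within the restrictions of Theorem 4, we show that a memory of one iterate leaves the threshold unchanged and that every longer memory strictly helps.

Three of our tools have known origins. The spectral analysis of ADMM on fixed faces is standard for convex problems [10], [11]. To treat degenerate limits, we adapt the generating-function method that Liu, Lu and Ge [12] used for a primal-dual LP algorithm. The value of the threshold comes from an Alon–Boppana argument [13] and the signing theorem of Marcus, Spielman and Srivastava [14].

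Section II sets up the iteration and defines $s(H)$. Section III proves the threshold property, and Section IV evaluates the threshold. Section V treats the moving center, and Section VI concludes.

## II. Preliminaries

### A. Decoding Model

Let $H$ be an $m\times n$ parity-check matrix with check degrees $d_i\ge3$ and variable degrees $w_j\ge1$ of mean $\bar w$. Let $P_i$ select the variables of check $i$, and let $A=[P_1;\dots;P_m]$. Write $\mathcal{PP}_d$ for the convex hull of the even-weight vectors in $\{0,1\}^d$, and put

$$\mathcal B=[0,1]^n,\qquad \mathcal Z=\prod_i\mathcal{PP}_{d_i},\qquad \mathcal P=\{x:Ax\in\mathcal Z\}\subseteq\mathcal B .$$

The integral points of $\mathcal P$ are the codewords. We call every other point of $\mathcal P$ a *pseudocodeword*. The vector with all entries $1/2$ is denoted by $\zeta$.

We give $\mathbb R^n$ the inner product $\langle x,x'\rangle=\sum_jw_jx_jx_j'$ and use the standard one on the space containing $\mathcal Z$. Then $A$ is an isometry with adjoint $A^*=\mathrm{Diag}(w_j)^{-1}A^T$. For a log-likelihood vector $\gamma$ and a center $c$, the weighted model of [4] is

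$$\min_{x\in\mathcal P}\ \gamma^Tx-\frac{\rho}{\bar w}\|x-c\|^2. \tag{1}$$

For constant column weight, the penalty is the ordinary ℓ₂-square term.

### B. ADMM Iteration

Fix $\hat x\in\mathbb R^n$ and an integer $T\ge1$, and write $\rho=\alpha+\beta$. The center at step $k$ is $(\alpha\hat x+\beta\bar x^k)/\rho$, where $\bar x^k=\frac1T\sum_{l=0}^{T-1}x^{k-l}$ and $x^k=x^0$ for $k<0$. With ADMM parameter $\mu>0$, set

$$a=\frac{2\alpha}{\mu\bar w},\qquad b=\frac{2\beta}{\mu\bar w},\qquad g_j=\frac{\gamma_j}{\mu w_j}.$$

We always assume $a>0$, $b\ge0$ and $a+b<1$. The iteration is

$$\begin{aligned}
z^{k+1}&=\Pi_{\mathcal Z}(Ax^k+\lambda^k/\mu),\\
x^{k+1}&=\Pi_{\mathcal B}\Big[\frac{A^*(z^{k+1}-\lambda^k/\mu)-g-a\hat x-b\bar x^k}{1-a-b}\Big],\\
\lambda^{k+1}&=\lambda^k+\mu(Ax^{k+1}-z^{k+1}).
\end{aligned}\tag{2}$$

For $\beta=0$ this is Algorithm 1 of [4]. The initial point $(x^0,\lambda^0)$ does not depend on $\gamma$. The *standard start* is $\hat x=x^0=\zeta$, $\lambda^0=0$. A run *converges to $x^*$* if $(x^k,z^k,\lambda^k)$ converges and $x^k\to x^*$.

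Put $y^0=\lambda^0/\mu$ and $y^{k+1}=Ax^k+\lambda^k/\mu-z^{k+1}$. Then (2) becomes

$$z^{k+1}+y^{k+1}=y^k+A(2x^k-x^{k-1}), \tag{3a}$$

$$(1-a-b)x^{k+1}+\nu^{k+1}=x^k-b\bar x^k-A^*y^{k+1}-g-a\hat x, \tag{3b}$$

where $y^{k+1}$ is normal to $\mathcal Z$ at $z^{k+1}$ and $\nu^{k+1}$ is normal to $\mathcal B$ at $x^{k+1}$.

The *active faces* at step $k$ are the smallest faces of $\mathcal B$ and $\mathcal Z$ containing $x^k$ and $z^k$. Each projection in (2) equals the projection onto the affine hull of its active face.

### C. Stiffness of a Pseudocodeword

**Lemma 1:** Let $z\in\mathcal{PP}_d$ have a nonempty set $J$ of fractional coordinates. Then $|J|\ge2$. The direction space of the smallest face containing $z$ is either $\mathbb R^J$ or $\{v\in\mathbb R^J:\sum_j\epsilon_jv_j=0\}$ for some signs $\epsilon_j=\pm1$.

*Proof:* Within the cube, $\mathcal{PP}_d$ is given by $\|z-o\|_1\ge1$ for all odd-weight binary $o$ [1]. If $|J|=1$, one of the two roundings of $z$ violates this. A vector $o$ with a tight inequality agrees with $z$ outside $J$, and it imposes one equation of the stated form. If $o\ne o'$ are both tight, then

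$$2=\|o-o'\|_1+2\sum_{j:\,o_j=o'_j}|z_j-o_j|.$$

Since $\|o-o'\|_1\ge2$, the set $J$ consists of the two coordinates where they differ. The two equations then coincide. ■

For subspaces $U$ and $V$, let $Q(U,V)$ be the operator $\Pi_UA^*\Pi_{V^\perp}A$ on $U$. It is self-adjoint with spectrum in $[0,1]$. For $x\in\mathcal P$, let $U_x$ and $V_x$ be the direction spaces of the smallest faces of $\mathcal B$ and $\mathcal Z$ containing $x$ and $Ax$. Put $Q_x=Q(U_x,V_x)$.

**Definition 1:** The *stiffness* $s(x)$ of a pseudocodeword $x$ is the least eigenvalue of $Q_x$. The number $s(H)$ is the largest stiffness of a pseudocodeword.

The stiffness is positive exactly when $x$ is a vertex of $\mathcal P$. By Lemma 1,

$$\langle v,Q_xv\rangle=\sum_i\frac1{|J_i|}\Big(\sum_{j\in J_i}\epsilon_{ij}v_j\Big)^2,\qquad v\in U_x, \tag{4}$$

where $J_i$ is the set of fractional neighbors of check $i$ and the sum runs over the checks that impose an equation. Taking $v$ to be a coordinate vector gives $s(H)\le1/2$.

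**Definition 2:** The number $a$ is *admissible* if it is transcendental, or if it is a reduced fraction whose numerator and denominator each have a prime factor larger than every node degree.

Only countably many numbers are not admissible, and the admissible rationals are dense.

## III. Threshold Property

### A. Iteration on Fixed Faces

This subsection allows any $b$, so that it also serves Section V. Define

$$p(\omega)=(1-a-b)\omega-1+\frac bT\sum_{l=0}^{T-1}\omega^{-l},\qquad \chi_s(\omega)=(\omega-1)p(\omega)+s(2\omega-1).$$

Such a Laurent polynomial *annihilates* a sequence if it maps it to zero when $\omega$ is read as the forward shift. Consider two runs whose vectors $g$ differ by $h$ and which use the same faces, with direction spaces $U$ and $V$. Their difference satisfies

$$\begin{aligned}
Y^{k+1}&=\Pi_{V^\perp}\big(Y^k+A(2X^k-X^{k-1})\big),\\
(1-a-b)X^{k+1}&=\Pi_U\big(X^k-b\bar X^k-A^*Y^{k+1}-h\big).
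\end{aligned}\tag{5}$$

**Lemma 2:** Suppose that (5) holds from some step on. Let $e$ be an eigenvector of $Q(U,V)$ with eigenvalue $s$. Put $\xi_k=\langle e,X^k\rangle$ if $s>0$, and $\xi_k=\langle e,X^k-h/a\rangle$ if $s=0$. After two further steps, $\xi_k$ is annihilated by $\chi_s$ in the first case and by $p$ in the second.

*Proof:* After one step, $X^k\in U$ and $Y^k\perp V$. Let $\eta_k=\langle Ae,Y^k\rangle$. The second equation says that $p$ maps the sequence $\langle e,X^k\rangle$ to $-\eta_{k+1}-\langle e,h\rangle$.

If $s>0$, the first equation gives $\eta_{k+1}-\eta_k=s(2\xi_k-\xi_{k-1})$, and taking differences proves the claim. If $s=0$, then $Ae\in V$ and $\eta_k=0$. The claim follows from $p(1)=-a$. ■

A fixed point of (3) is *strictly complementary* if $\nu^*$ and $y^*$ expose exactly the smallest faces containing $x^*$ and $Ax^*$. Every $x^*\in\mathcal P$ belongs to such a fixed point for some $g^*$: choose the two exposing vectors and set

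$$g^*=a(x^*-\hat x)-A^*y^*-\nu^*. \tag{6}$$

**Lemma 3:** Consider a strictly complementary fixed point for $g^*$. Suppose that, for each eigenvalue $s$ of $Q_{x^*}$, all roots of $\chi_s$ lie in the open unit disc. If $g$ is close to $g^*$ and the state $(y^k,x^k,\dots,x^{k-T})$ is close to the fixed point at some step, then the run converges to $x^*$.

*Proof:* Near the fixed point, both projections agree with those onto the affine hulls of the exposed faces. Run this affine iteration with data within $\varepsilon$ of the fixed point. Its deviations satisfy (5). Since $\chi_0(1)=0$, all eigenvalues are positive.

Lemma 2 gives $\|X^k\|\le C\varepsilon\theta^k$ with $\theta<1$. By (5), the increments of $Y^k$ obey a bound of the same form. For small $\varepsilon$, the affine run therefore stays where it agrees with (3), and it converges to $x^*$. ■

For a codeword, $U_{x^*}=\{0\}$ and the root condition is empty. Its strictly complementary fixed points thus attract for all parameters.

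An unstable mode does not by itself exclude convergence, because the projections could map a set of positive measure into the stable subspace. The next lemma rules this out.

**Lemma 4:** Assume one of the following.

(a) $b=0$, and $a>s(H)$ is admissible.

(b) $a$ is transcendental over $\mathbb Q(b)$, and $\chi_s$ has a root of modulus greater than one for every $s\in(0,s(H)]$.

Then, for each initial point, the vectors $\gamma$ for which the run converges to a pseudocodeword with eventually constant active faces form a null set.

*Proof:* There are countably many eventually constant sequences of faces. Suppose that one of them occurs, with convergence to a pseudocodeword, on a set of $g$ of positive measure. On this set each $x^k$ is an affine function of $g$. The set spans $\mathbb R^n$ affinely, so the linear parts of these functions converge. Applied to a vector $h$, the linear parts give the solution $X^k$ of (5) with zero initial data and with the direction spaces of the successive faces.

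Let $U,V$ be the final direction spaces, and let $x^*$ be one of the limits. Then $U\supseteq U_{x^*}$ and $V\supseteq V_{x^*}$. Hence the least eigenvalue $s$ of $Q(U,V)$ is at most $s(x^*)\le s(H)$. Choose a corresponding eigenvector $e$ with algebraic entries. Let $h$ be a coordinate vector, and let $\xi_k$ be the convergent sequence of Lemma 2.

*Step 1: $\xi_k=0$ for all large $k$.* In case (a), the only root of $p$ is $1/(1-a)>1$, and

$$\chi_s(\omega)=(1-a)\omega^2-(2-a-2s)\omega+1-s. \tag{7}$$

For $0<s\le s(H)$ we have $\chi_s(1)=s>0$ and $\chi_s(-1)=4-2a-3s>0$. The product of the roots is $(1-s)/(1-a)>1$. So both roots lie outside the closed unit disc, and a bounded solution vanishes.

In case (b), $p$ has a root greater than one because $p(1)<0$. Multiply the annihilator of $\xi_k$ by a power of $\omega$ to get a polynomial $\psi$ with $\psi(0)\neq0$. Let $K$ be the algebraic closure of $\mathbb Q(b)$ in $\mathbb C$. Then $\psi=\psi_0-a\psi_1$ with $\psi_0,\psi_1\in K[\omega]$, and the roots of $\psi_1$ lie in $\{0,1\}$. As $\psi(0)\psi(1)\ne0$, these two polynomials are coprime. By Gauss's lemma, $\psi$ is irreducible over $K(a)$.

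The numbers $\xi_k$ belong to $K(a)$. A nonzero tail would therefore have minimal polynomial $\psi$ over $K(a)$, hence also over $\mathbb C$, and would be unbounded.

*Step 2: for some $h$, $\xi_k\ne0$ for all large $k$.* Let $u=1/(1-a-b)$, and let $\mathcal O$ be the ring generated by $b/T$ and the reciprocals of the positive integers up to the largest node degree. By Lemma 1, all matrices in (5) have entries in $\mathcal O$. Induction gives, for large $k$,

$$X^k\in-u\,\Pi_Uh+u^2\mathcal O[u]^n. \tag{8}$$

Choose a non-archimedean absolute value $|\cdot|_*$ with $|a|_*>1$ if $s>0$, and $|a|_*<1$ if $s=0$. For rational $a$, use a prime from Definition 2. For transcendental $a$, use the order at infinity or at zero on the rational function field $\mathbb Q(b)(a)$. In each case $|\cdot|_*\le1$ on $\mathcal O$, and $|w_j|_*=|1-b|_*=1$.

Extend this absolute value to the entries of $e$. Pick $j$ maximizing $|e_j|_*$, and let $h\in U$ be the $j$-th coordinate vector. If $s>0$, then $|u|_*<1$, and (8) gives $|\xi_k|_*=|ue_j|_*\ne0$. If $s=0$, then $|u|_*=1$, and

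$$|\langle e,X^k\rangle|_*\le|e_j|_*<|\langle e,h\rangle/a|_*.$$

In both cases $\xi_k\ne0$, contradicting Step 1. ■

### B. Identification of the Active Faces

Vertices of $\mathcal P$ can be highly degenerate, so the limiting multipliers need not be strictly complementary even for generic $\gamma$. We show that, for a fixed center, the active faces settle anyway. The next lemma is a version of [12, Lemma 6] for polyhedral cones.

**Lemma 5:** Let $\xi^k$ be a bounded sequence in a polyhedral cone $\mathcal K$ satisfying $\sum_{l=0}^rM_l\xi^{k-l}=0$ for $k\ge r$, with constant matrices $M_l$. Suppose that no sequence $\omega^k\xi$ with $0<\omega\le1$ and $0\ne\xi\in\mathcal K$ satisfies this recurrence. Then $\xi^k\in\mathcal K\cap(-\mathcal K)$ for all large $k$.

*Proof:* We may assume $\mathcal K\neq\{0\}$. Put $M(q)=\sum_lM_lq^l$ and $\Xi(q)=\sum_k\xi^kq^k$. Then $M\Xi$ is a polynomial of degree less than $r$. The continuous function

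$$\kappa(q)=\min\{\|M(q)\xi\|:\xi\in\mathcal K,\ \|\xi\|=1\}$$

is positive for $q\ge1$.

Let $q_0\in[1,\infty]$ be maximal such that $\Xi$ continues analytically along $[0,q_0)$. If a linear functional $\ell$ is nonnegative on $\mathcal K$, the series $\ell(\Xi)$ has nonnegative coefficients. By Pringsheim's theorem it converges for $|q|<q_0$. Hence the Taylor coefficients $\Xi_i$ of $\Xi$ at any $q_1\in(0,q_0)$ lie in $\mathcal K$.

Suppose that $q_0$ is finite. For $q_1$ near $q_0$, $\kappa(q_1)$ is bounded away from zero. Comparing Taylor coefficients in $M\Xi$ gives

$$\|\Xi_i\|\le C\max_{1\le l\le r}\|\Xi_{i-l}\|,\qquad i\ge r,$$

with $C\ge1$ independent of $q_1$. The Taylor series at $q_1$ then has radius at least $1/C$, so $\Xi$ continues past $q_0$. Thus $q_0=\infty$.

The function $1/\kappa$ is semialgebraic, so it grows at most polynomially as $q\to+\infty$. The same then holds for $\Xi$. Each $\ell(\Xi)$ has nonnegative coefficients and is therefore a polynomial. Apply this to the finitely many functionals defining $\mathcal K$. ■

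Our problem is nonconvex, and no rate of convergence is known beforehand. We therefore apply Lemma 5 to tail sums of the errors.

**Lemma 6:** Let $b=0$. For almost every $\gamma$, every convergent run has eventually constant active faces.

*Proof:* Mark limits by stars and differences from the limits by tildes. Then $z^*=Ax^*$, and

$$v^*=a(x^*-\hat x)-g=A^*y^*+\nu^*$$

is normal to $\mathcal P$ at $x^*$. Let $F$ be the face of $\mathcal P$ exposed by $v^*$, with direction space $L$. If $x^*$ lies in a proper face $F'$ of $F$, then $g\in a(F'-\hat x)+L^\perp$, a set of dimension less than $n$. Discarding finitely many such sets, we may assume that $x^*$ is in the relative interior of $F$.

Let $K_B$ be the tangent cone of $\mathcal B$ at $x^*$ intersected with $(\nu^*)^\perp$. Define $K_Z$ likewise from $\mathcal Z$, $z^*$ and $y^*$. Their lineality spaces are $U_{x^*}$ and $V_{x^*}$, and

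$$L=\{X\in K_B:AX\in K_Z\}. \tag{9}$$

The reduction lemma [15, Lemma 2E.4] states that, near a point of its graph, the normal cone map of a polyhedron is a translate of the normal cone map of this critical cone. Hence, for large $k$,

$$\tilde x^k\in K_B,\quad\tilde z^k\in K_Z,\quad\tilde y^k\in K_Z^\circ,\quad\tilde\nu^k\in K_B^\circ,$$

where $\circ$ denotes the polar. In particular $A^*\tilde y^k+\tilde\nu^k\perp L$. So (3b) gives $\Pi_L\tilde x^{k+1}=\Pi_L\tilde x^k/(1-a)$, and convergence forces $\tilde x^k\in K':=K_B\cap L^\perp$.

By (9) and compactness, $\|X\|+\|Z\|\le C\|Z-AX\|$ on $K'\times K_Z$. Summing (3a) over $k_1\le k\le k_2$ shows that $\sum\tilde z^{k+1}-A\sum\tilde x^k\to0$ as $k_1,k_2\to\infty$. By the Cauchy criterion, the tails

$$X^k=\sum_{l\ge k}\tilde x^l\in K',\qquad Z^k=\sum_{l\ge k}\tilde z^l\in K_Z$$

exist. They satisfy

$$Z^{k+1}-\tilde y^k=A(2X^k-X^{k-1}),$$

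$$X^k-(2-a)X^{k+1}+(1-a)X^{k+2}=A^*\tilde y^{k+1}+\tilde\nu^{k+1}.$$

We check the hypothesis of Lemma 5 for $\mathcal K=K'\times K_Z\times K_Z^\circ\times K_B^\circ$. A solution $\omega^k(X,Z,Y,N)$ in $\mathcal K$ with $0<\omega\le1$ satisfies

$$\omega Z-Y=(2-1/\omega)AX,\qquad \theta X=\omega(A^*Y+N),$$

where $\theta=(1-\omega)(1-(1-a)\omega)\ge(1-\omega)^2$. Put $t=\langle Y,AX\rangle$. Since $\langle Y,Z\rangle\le0$ and $\langle N,X\rangle\le0$,

$$\|Y\|^2\le(1/\omega-2)t,\qquad\theta\|X\|^2\le\omega t.$$

Thus $t\ge0$, and $\theta t^2\le\theta\|X\|^2\|Y\|^2\le(1-2\omega)t^2$. As $\theta>1-2\omega$, we get $t=0$ and $Y=0$.

If $\omega<1$, then $X=0$. If $\omega=1$, then $Z=AX$, so $X\in L\cap L^\perp=\{0\}$. In both cases $Z=0$ and $N=0$.

Lemma 5 now gives $X^k\in U_{x^*}$ and $Z^k\in V_{x^*}$ for large $k$. The same holds for their differences $\tilde x^k$ and $\tilde z^k$. These tend to zero, so the active faces are eventually those of the limit. ■

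### C. Exact Threshold for a Fixed Center

**Theorem 1:** Let $\beta=0$, so that $a=2\rho/(\mu\bar w)\in(0,1)$, and fix any center $\hat x$.

1) If $a>s(H)$ is admissible, then for every initial point and almost every $\gamma$, the run does not converge to a pseudocodeword.

2) If $a<s(H)$, there are a fractional vertex $x^*$, an initial point and a nonempty open set of $\gamma$ for which the run converges to $x^*$.

*Proof:* Part 1 follows from Lemmas 4 and 6. For part 2, take $x^*$ with $s(x^*)=s(H)$. Every eigenvalue $s$ of $Q_{x^*}$ lies in $(a,1]$, and $a<1/2$. In (7) we then have $\chi_s(\pm1)>0$, and the product of the roots lies in $[0,1)$. So both roots are in the open unit disc. Apply Lemma 3 to the fixed point (6). ■

**Remark 1:** Theorem 1 is incompatible with [4, Theorem 2], which asserts convergence whenever $\mu\min_jw_j\ge4\rho+2$. If $-g$ is near a large multiple of an interior normal at a fractional vertex, that vertex is the only stationary point, and part 1 excludes convergence. The proof of [4, Lemma 1] infers that a vector lies in the range of $A$ because each block lies in the range of $P_i$. This inference is invalid, and we use neither statement.

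## IV. Value of the Threshold

### A. Upper Bound

A *stopping set* is a set of variables that no check meets exactly once. By Lemma 1, the fractional coordinates of a pseudocodeword form a stopping set.

**Theorem 2:** Let all variable degrees be at most $w$, where $w\ge2$, and let $R\ge1$. Suppose that every nonempty stopping set contains a variable whose ball of radius $2R+1$ in the Tanner graph is a tree. This holds in particular if the girth is at least $4R+4$. Then

$$s(H)\le\frac12-\frac{\sqrt{w-1}}{w}\cos\frac{\pi}{R+2}.$$

*Proof:* Let $\theta$ and $t_0,\dots,t_R>0$ be the Perron eigenvalue and eigenvector of the system

$$\theta t_0=t_1,\qquad \theta t_r=\tfrac1wt_{r-1}+\tfrac{w-1}wt_{r+1}\quad(1\le r\le R),\qquad t_{R+1}=0.$$

The matrix is irreducible and substochastic with a deficient row, so $\theta<1$. The sequence $t_r$ decreases, by induction from

$$\tfrac{w-1}w(t_r-t_{r+1})=\tfrac1w(t_{r-1}-t_r)+(1-\theta)t_r.$$

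The matrix is similar to the weighted adjacency matrix of a path on $R+1$ vertices with all weights at least $\sqrt{w-1}/w$. Hence $\theta\ge\frac{2\sqrt{w-1}}w\cos\frac\pi{R+2}$.

Given a pseudocodeword $x$, select a fractional variable with a tree-like ball and give it level 0. For each selected variable of level $r<R$ and each of its child checks, select one fractional child of that check and give it level $r+1$. Lemma 1 makes this possible.

Put $v_j=\pm t_r$ on selected variables of level $r$, and $v_j=0$ elsewhere. Since the ball is a tree, the signs can be chosen so that two selected variables enter their common term of (4) with opposite signs. Every check meeting the support of $v$ is a child check of a selected variable of some level $r$, and it contributes at most $\frac12(t_r-t_{r+1})^2$. Collecting terms by selected variables, with $r$ the level of $j$, gives

$$\langle v,Q_xv\rangle\le\frac12\sum_jw_jt_r(t_r-m_j).$$

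Here $m_j=t_1$ at the root, and $m_j=\frac1{w_j}t_{r-1}+\frac{w_j-1}{w_j}t_{r+1}$ elsewhere. Since $t_r$ decreases and $w_j\le w$, we have $m_j\ge\theta t_r$. Therefore $s(x)\le(1-\theta)/2$. ■

### B. Codes Attaining the Bound

Put $s_w=\frac12-\frac{\sqrt{w-1}}w$. Suppose that $H$ has constant column weight $w$ and no 4-cycles, and that a set $S$ of variables meets every check exactly twice. The checks then form the edges of a simple $w$-regular graph $G$ on $S$.

Let $x^*$ equal $1/2$ on $S$ and be binary elsewhere. Each $P_ix^*$ is the midpoint of an edge of the parity polytope, so $x^*\in\mathcal P$. Call a check negative if its binary neighbors have odd parity, and positive otherwise. If $\Sigma$ is the resulting signed adjacency matrix of $G$, then (4) gives

$$Q_{x^*}=\tfrac12I-\tfrac1{2w}\Sigma. \tag{10}$$

By [14], every $w$-regular graph has a signing with $\lambda_{\max}(\Sigma)\le2\sqrt{w-1}$. We call such a signing *good*. It yields $s(x^*)\ge s_w$.

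**Lemma 7:** If a point $x^*$ of this form satisfies the root condition of Lemma 3, then the run from the standard start converges to $x^*$ for a nonempty open set of $\gamma$.

*Proof:* Put $\delta=x^*-\zeta$ and $g^*=-2\delta$. The vectors $\delta$ and $A\delta$ expose the smallest faces containing $x^*$ and $Ax^*$. Substitution in (3) gives $y^1=0$ and $x^1=x^*$, and then $y^k=A\delta$ and $x^k=x^*$ for $k\ge2$. After $T+1$ steps, the state is a strictly complementary fixed point with $\nu^*=(1+a)\delta$. The state at that step depends continuously on $g$, so Lemma 3 applies. ■

We say that *almost all* $(w,d)$-regular codes have a property if it holds with probability tending to one for a uniform $(w,d)$-regular Tanner graph of girth at least 6, as $n\to\infty$ through multiples of $d$. This ensemble is the configuration model conditioned on an event whose probability is bounded away from zero. For $3\le w<d$, the following published facts therefore hold for almost all codes.

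- (F1) Every nonempty stopping set has size at least a constant times $n$ [16].
- (F2) If $w$ is odd, then $H$ has full row rank over $\mathbb F_2$ [17, Lemma 3.27].
- (F3) Some set of variables meets every check exactly twice [18], provided that

$$w\ln\binom d2>(w-1)\,d\,\mathrm h(2/d), \tag{11}$$

where $\mathrm h$ is the binary entropy in nats. Condition (11) holds for $w=3$ and all $d\ge5$.

**Theorem 3:** Let $3\le w<d$, $\beta=0$ and $0<\rho/\mu<w/2$. Use the standard start on an additive white Gaussian noise channel, and put $\tau_w=(\sqrt{w-1}-1)^2/4$.

1) If $\rho/\mu>\tau_w$ and $a$ is admissible, then convergence to a pseudocodeword has probability zero. This holds for every $(w,d)$-regular code of sufficiently large girth, and for almost all $(w,d)$-regular codes.

2) If $\rho/\mu<\tau_w$, this probability is positive for some $(w,d)$-regular codes of arbitrarily large girth. If also $w$ is odd and (11) holds, it is positive for almost all $(w,d)$-regular codes.

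*Proof:* The value $\rho/\mu=\tau_w$ corresponds to $a=s_w$, and $\gamma$ has an everywhere positive density. For fixed $R$, almost all codes have only $o(n)$ variables whose ball of radius $2R+1$ contains a cycle. Part 1 thus follows from (F1) and Theorems 1 and 2.

For part 2, a good signing makes all eigenvalues in (10) exceed $a$. By Lemma 7 and the proof of Theorem 1, it suffices to realize a good signing.

For a random code, take $S$ from (F3) and a good signing of $G$. By (F2), some binary word has the indicator of the negative edges as its syndrome. Let $x^*$ agree with this word outside $S$. The resulting signing differs from the good one by switching at the vertices of $S$ where the word equals 1. Switching preserves the spectrum.

For large girth, take a $w$-regular graph $G$ of girth at least $\ell\ge6$ with a good signing. Form $w$ disjoint copies of its vertex-edge incidence graph, with the edges of $G$ as checks. For each edge of $G$, add $d-2$ new variables, each joined to all $w$ copies of that check. Give one of them the value 1 if the edge is negative, and give all other new variables the value 0. This Tanner graph is $(w,d)$-regular and realizes the signing.

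To remove short cycles, label the old Tanner edges by the identity and the new ones by distinct generators of a free group. Free groups are residually finite, so there is a finite quotient in which no nonempty reduced word of length less than $\ell$ is trivial. Take the corresponding cover and lift $x^*$ to it. The signed graph lifts to disjoint copies of itself.

A cycle of length less than $\ell$ in the cover would project to a closed non-backtracking walk with trivial label. The old edges contain no closed non-backtracking walk that short. So the walk uses a new edge and no two consecutive letters of its label cancel, which is a contradiction. ■

### C. Size of the Parameters

For column weight three, $\tau_3\approx0.043$. The ℓ₂-square experiments in [4] use $\mu=4$ and $\alpha\ge1.2$, so their ratios are at least $0.3$. The finite-girth bound is also usable. For $R=1$, the proof of Theorem 2 has $\theta=1/\sqrt w$. Hence an admissible ratio $\rho/\mu\in[0.32,1.5)$ suffices in Theorem 1 for every code of column weight three and girth at least 8.

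The parameter $\mu$ does not occur in (1). Lowering it past the threshold thus removes the fractional limits without changing any local minimum of the objective.

## V. Decoding With a Moving Center

We now let $\beta>0$, so that (2) restarts after every ADMM step. With warm starts, Algorithm 2 of [4] takes this form once $\beta$ has reached its lower bound and the rounded word has stopped changing. The fixed points do not depend on $\beta$ or $T$, but their stability does.

**Lemma 8:** Let $0<b\le a$ and $a+2b<1/2$. The equation

$$a+b-2(1-a-b)(1-\cos\phi)+\frac bT\Big(1-\frac{2\sin T\phi-\sin(T-1)\phi}{\sin\phi}\Big)=0 \tag{12}$$

has exactly one solution $\phi\in(0,\pi)$. Put

$$\sigma_T=a+b\Big(1-\frac{\sin T\phi}{T\sin\phi}\Big). \tag{13}$$

For $0\le s<\sigma_T$, $\chi_s$ has a root of modulus greater than one. For $\sigma_T<s\le1$, all its roots lie in the open unit disc. Moreover, $\sigma_T>a$ for $T\ge2$, and

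$$\sigma_1=a,\qquad\sigma_2=a+\frac{ab}{2(1-a-2b)},\qquad\lim_{T\to\infty}\sigma_T=a+b.$$

The proof is given in the Appendix.

**Theorem 4:** Let $0<b\le a$ and $a+2b<1/2$.

1) Suppose that $\sigma_T>s(H)$ and that $a$ is transcendental over $\mathbb Q(b)$. Then for every initial point and almost every $\gamma$, a convergent run with eventually constant active faces converges to a codeword. This covers every run with a strictly complementary limit.

2) If $\sigma_T<s(H)$, the conclusion of Theorem 1, part 2, holds. If $\sigma_T<s_w$, it holds with the standard start for the codes of Theorem 3, part 2.

*Proof:* Part 1 follows from Lemma 8 and Lemma 4(b). Part 2 follows from Lemma 8, together with Lemma 3 applied to (6), and Lemma 7. ■

Thus repulsion from the latest iterate alone leaves the threshold where it was. A long memory moves it as far as adding $\beta$ to the fixed penalty would, while keeping the stationary points of the smaller penalty.

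**Remark 2:** Part 1 is weaker than its counterpart in Theorem 1. For $b>0$, $\chi_s$ can have roots in $(0,1)$, and the proof of Lemma 6 fails. We have not excluded convergence to a pseudocodeword with infinitely many changes of face.

## VI. Conclusion

For a fixed center and admissible parameters, the number $s(H)$ decides whether the ℓ₂-square negative proximal decoder can converge to a pseudocodeword on a set of channel outputs of positive measure. For long random (3,6)-regular codes, the transition occurs at $\rho/\mu=(\sqrt2-1)^2/4$. Within the restrictions of Theorem 4, a moving center replaces $a$ by $\sigma_T$. These results describe which limits can occur. They do not assert that a run converges, and they give no bound on the frame error rate.

## Appendix: Proof of Lemma 8

Put $r=a+b$. Then

$$\frac{\chi_s(\omega)}\omega=(1-r)\omega-(2-r)+\omega^{-1}+\frac bT(1-\omega^{-T})+s(2-\omega^{-1}).$$

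At $s=0$ there is a root greater than one, since $p(1)<0$. At $s=1$ and $|\omega|\ge1$, the right side has modulus at least $1-2r-2b/T>0$. Also $\chi_s(1)=s$, and $\chi_s(-1)\ge1-2r-2b>0$ for $s\le1$. The roots of $\omega^{T-1}\chi_s$ depend continuously on $s$, so some $\chi_s$ has a nonreal root on the unit circle. It remains to show that this happens for only one $s$.

Let $\omega=e^{i\phi}$ with $0<\phi<\pi$, and put $c=\cos\phi$ and $t=1-c$. The imaginary and real parts of the equation $\chi_s(\omega)/\omega=0$ are

$$s=r-b\frac{\sin T\phi}{T\sin\phi},\qquad(2-r-s)t=s+\frac bT(1-\cos T\phi). \tag{14}$$

Let $N(\phi)=2\sin T\phi-\sin(T-1)\phi$ and $f(c)=N(\phi)/\sin\phi$. Then $f$ is a polynomial of degree $T-1$ with positive leading coefficient and $f(1)=T+1$. Eliminating $s$ from (14) gives (12), which reads

$$E(t):=r-2(1-r)t+\tfrac bT\big(1-f(1-t)\big)=0.$$

At a zero of $E$,

$$tE'(t)=-r+\tfrac bT\big(f(c)+tf'(c)-1\big).$$

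We claim that every zero in $(0,2)$ satisfies

$$f(c)+tf'(c)<2T+1. \tag{15}$$

Since $r\ge2b$, this gives $E'<0$ at every zero, so there is only one.

If $f$ is convex on $[c,1]$, the left side of (15) is at most $f(1)=T+1$. This settles $T\le3$, so let $T\ge4$. By (14), $a\le s\le a+2b<1/2$ and $(1+b)t<(1+b)/2$. Hence $t<1/2$ and $\phi<\pi/3$.

At $\phi=l\pi/T$ with $1\le l<T$, we have $f=(-1)^l$. So all zeros of $f$ are real, and exactly one has its angle in $(0,\pi/T)$. If $\phi$ is at most that angle, then $f$ is convex on $[c,1]$ and (15) holds.

From that angle up to $\pi/T$, we have $f\le0$. The same is true on $[\pi/T,3\pi/(2T)]$, because $N=(2-c)\sin T\phi+\sin\phi\cos T\phi$. For $3\pi/(2T)<\phi<\pi/3$,

$$|N|\le\sqrt{1+4t}\le\sqrt3,\qquad\sin\phi\ge\frac{3\sqrt3}{2\pi}\phi>\frac{9\sqrt3}{4T}.$$

Thus $f(c)\le4T/9$ in all remaining cases. Also $|N'(\phi)|\le|2T-(T-1)e^{-i\phi}|\le\sqrt3\,(T+1)$. Differentiating $f=N/\sin\phi$ gives

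$$f+tf'=\frac{(1+2c)f-N'(\phi)}{1+c}\le\frac{2T}3+\frac2{\sqrt3}(T+1)<2T+1,$$

which proves (15).

Formula (13) is the first equation of (14). It gives $\sigma_1=a$, and $\sigma_T>a$ for $T\ge2$ because $|\sin T\phi|<T\sin\phi$. For $T=2$, we have $E(t)=a-2(1-a-2b)t$ and $\sigma_2=a+bt$. For $T\ge4$, (14) gives $a/2\le t<1/2$. So $\sin\phi$ stays bounded away from zero, and $\sigma_T\to a+b$. ■
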